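# The Minimax Rate of Every Continuous Linear Functional in Hölder Regression with an Unknown Design Density Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a linear functional of a conditional expectation can be estimated when the distribution of the regressors is unknown. The regression function lies in a Hölder ball of known order $s>0$ on $[0,1]^d$, the conditional variance is bounded, and the design density has a known positive lower bound but no smoothness. For every known continuous linear functional, the minimax root mean-square error equals an explicit Orlicz-type modulus of continuity, up to constants that depend on neither the functional nor the sample size. If the density also has a known finite upper bound, a second explicit modulus gives the minimax error up to a power of $\log n$. For $s\ge d/2$ the answer is the classical Donoho–Liu modulus. For $s<d/2$, no fixed nonzero functional is uniformly root-$n$ estimable. The upper bounds come from partitioning estimators that may have more cells than observations.

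**Keywords:** linear functionals, minimax rates, modulus of continuity, partitioning, random design, partial means.

**JEL Classification:** C13, C14.

## 1 INTRODUCTION

Many econometric estimands are linear functionals $\theta(\mu)$ of a regression function $\mu$. Examples include derivatives at a point, partial means, weighted average derivatives, and counterfactual averages over a target population. In Gaussian white noise, one formula gives the optimal rate for all of them. If $\mu$ ranges over a Hölder ball $\mathcal F$, the minimax error is of order

$$\omega_n(\theta)=\sup\Big\{\theta(g):\ g\in\mathcal F,\ n\int g^2\le 1\Big\}\tag{1}$$

(Donoho and Liu 1991; Donoho 1994). In observational data the regressors are random and their density is unknown. No comparably sharp formula appears to be available for that case.

Cattaneo and Farrell (2011) study partitioning estimators in this setting. They assume only that the design density is bounded and bounded away from zero, and they treat regular and irregular linear functionals together. Their estimator of $\mu$ is rate optimal. For functionals they prove asymptotic normality, under conditions that make every cell fill with observations and make the bias negligible. They do not determine the best rate for a given functional, or what is possible when $\mu$ is too rough for those conditions to hold.

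This paper answers both questions for Hölder classes of any known order $s>0$ on $[0,1]^d$, with bounded conditional variance. There are three main results.

First, if the density has a known positive lower bound, the cells need not be full. With a Poisson sample size of mean $n/2$, a modified partitioning estimator with about $\lambda n$ cells has bias $O((\lambda n)^{-s/d})$. Its integral against any function of unit $L_2$ norm has variance $O(e^{C\lambda}/n)$.

Second, in the same model with $n$ observations, the minimax error for every known continuous linear functional is, up to constants,

$$\Omega_n(\theta)=\sup\Big\{\theta(g):\ g\in\mathcal F,\ n\int \Phi_n(g)\le 1\Big\},\qquad \Phi_n(u)=u^2\exp\Big(-\frac{1}{n|u|^{d/s}}\Big),\tag{2}$$

where $\Phi_n(0)=0$. The whole cost of not knowing the design is the exponential factor that distinguishes (2) from (1).

Third, if the density also has a known finite upper bound, the minimax error for every such functional is determined up to a power of $\log n$. The formula involves only the sensitivity of $\theta$ to each cell of a sequence of partitions, and the ratio of the two density bounds.

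These results matter most when $s<d/2$, which for a twice differentiable function means five or more regressors. Then no fixed nonzero functional is uniformly root-$n$ estimable, however smooth its Riesz representer. The constants do not depend on $\theta$, so the formulas also cover estimands that change with the sample size.

Section 2 describes the model, the estimator, and earlier work. Section 3 states the main theorems, and Section 4 gives consequences and examples. All proofs are in the appendix.

## 2 THE MODEL, THE ESTIMATOR, AND THE LITERATURE

### 2.1 THE MODEL AND THE ESTIMATOR

Let $\mathcal X=[0,1]^d$ and $r=\lceil s\rceil-1$. For multi-indexes $k$, set

$$[g]_s=\max_{|k|=r}\sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{|x-y|^{s-r}},\qquad \|g\|_H=[g]_s\vee\max_{|k|\le r}\|\partial^kg\|_\infty .$$

Let $\mathcal H$ be the space of $r$-times continuously differentiable functions on $\mathcal X$ with $\|g\|_H<\infty$, and let $\mathcal F$ be its unit ball. Integrals and $L_p$ norms use Lebesgue measure on $\mathcal X$. Fix $L,\sigma>0$ and $0<a<1<b\le\infty$.

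**Assumption 1.**

- (a) $(Y_i,X_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)\in\mathbb R\times\mathcal X$.
- (b) $X$ has a density $f$ with $a\le f\le b$.
- (c) $\mathbb V[Y\mid X]\le\sigma^2$.
- (d) $\mu(x)=\mathbb E[Y\mid X=x]$ satisfies $\|\mu\|_H\le L$.

**Assumption 2.** $\theta:\mathcal H\to\mathbb R$ is known and linear, and $\|\theta\|=\sup_{g\in\mathcal F}|\theta(g)|<\infty$.

**Remarks on the assumptions.**

- i. With $b<\infty$, Assumption 1 is a uniform, Hölder version of the model of Cattaneo and Farrell (2011), under their weakest moment condition.
- ii. With $b=\infty$, only overlap is required. The density may be arbitrarily large on small sets.
- iii. Assumption 2 covers every linear functional bounded by $C\max_{|k|\le r}\|\partial^kg\|_\infty$. The functional may depend on $n$ but not on the unknown $f$. Thus $\int w\mu$ with known $w$ is covered, while $\mathbb E[\mu(X)]$ is not.

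The object of study is

$$\mathcal R_n(\theta)=\inf_T\ \sup\ \big(\mathbb E[(T-\theta(\mu))^2]\big)^{1/2},$$

where the supremum is over all distributions satisfying Assumption 1. The estimator $T$ may depend on $\theta$ and on the *model constants* $(d,s,L,\sigma,a,b)$. Throughout, $c$, $C$, and the constants implicit in $\asymp$ are positive and depend only on the model constants, unless stated otherwise.

To define the basic estimator, let $\mathcal D_j$ be the partition of $\mathcal X$ into $2^{jd}$ cubes of side $2^{-j}$. Let $\mathcal V_j$ be the space of piecewise polynomials of degree at most $r$ on $\mathcal D_j$, and let $\Pi_j$ be the $L_2$ projection onto $\mathcal V_j$.

The *Poissonized sample* consists of the first $N$ terms of an infinite i.i.d. sequence, where $N$ is an independent Poisson variable with mean $n/2$. It is available from the data unless $N>n$. Fix a finest level $J\ge0$. By random thinning, extract independent Poisson subsamples, indexed by $j=0,\dots,J$, with mean sizes

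$$n_j=\tfrac n2(1-2^{-1/2})\,2^{-(J-j)/2}.$$

Fix $\kappa\in(0,1)$ and an integer $q\ge0$. In subsample $j$, every subcell $B\in\mathcal D_{j+q}$ has expected count at least $t_j=an_j2^{-(j+q)d}$. Let $\mathsf L_k$ be the Laguerre polynomial of degree $k$ and $\mathsf J_0$ the Bessel function of order zero. Choose $x_\kappa$ so that $|\mathsf J_0(2\sqrt x)|\le\kappa$ for $x\ge x_\kappa$, and define

$$\psi_j(k)=\begin{cases}\mathbb 1\{k\ge1\}, & t_j\ge\log(1/\kappa),\\ 1-\mathsf L_k(x_\kappa/t_j), & t_j<\log(1/\kappa).\end{cases}$$

Starting from $\hat\mu_{-1}=0$, set

$$\hat\mu_j=\hat\mu_{j-1}+\Pi_j\sum_{B\in\mathcal D_{j+q}}T_B\mathbb 1_B,\qquad T_B=\frac{\psi_j(N_B)}{N_B\vee1}\sum_{X_i\in B}\big(Y_i-\hat\mu_{j-1}(X_i)\big).\tag{3}$$

The inner sum and the count $N_B$ refer to subsample $j$. The estimator is $\hat\mu_J$.

At coarse levels, (3) projects an ordinary regressogram of the current residuals. At fine levels most subcells are empty, and the weights $\psi_j$ make the occupied subcells compensate for them on average. Each step needs only a fixed relative accuracy, because the next step corrects the remaining error. No random matrix is inverted.

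### 2.2 RELATED LITERATURE

If $f$ is known, an average of $w(X_i)Y_i/f(X_i)$ with suitable $w$ attains (1) for every $s$. The modulus theory also applies conditionally on the regressors (Armstrong and Kolesár 2018). That criterion differs from $\mathcal R_n$, because the least favorable $\mu$ may then depend on the realized design.

Robins and Ritov (1997) showed that knowledge of the design can be indispensable for estimating averages. Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) proved lower bounds for a mean with missing data, in which the threshold $d/2$ already appears. With enough smoothness, sharp results are available from series and weighting methods (Newey and Robins 2018; Cattaneo, Farrell, and Feng 2020; Hirshberg and Wager 2021).

The closest work concerns particular functionals. For an integral of $\mu$, with $f$ bounded above and below, Holzmann and Meister (2024) attain $n^{-1/2}+n^{-s/d}$. They note that $n^{-s/d}$ cannot be improved on a fixed grid and that this argument does not extend to random designs. The results below show that their exponent is optimal in the present model, although for $s<d/2$ their rate can be improved by a diverging factor. Chen and Gao (2026) obtain, under regularity conditions, the rate $n^{-s/(2s+d-\delta)}$ for integrals over $\delta$-dimensional submanifolds. Section 4 shows that Assumption 1 alone does not permit this rate for partial means with $\delta>2s$.

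Rough designs also change the rates for the conditional variance (Aronow and Lopatto 2026) and for conditional treatment effects (Hou and Li 2026). The former paper uses priors that couple the density with the regression function and match their moments in small blocks, as is done here. Its upper and lower bounds differ by a factor $e^{C\sqrt{\log n}}$. Zeng, Balakrishnan, Han, and Kennedy (2024) use moment matching for treatment effects with discrete covariates.

The proofs draw on several existing devices, for which no novelty is claimed.

- The duality between polynomial approximation and moment matching follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).
- Oscillating count weights, and the effective sample size $n\log n$, come from the unseen-species problem (Orlitsky, Suresh, and Wu 2016; Wu and Yang 2019).
- Giving equal weight to small subcells is the idea of Stone (1982) discussed in Cattaneo and Farrell (2011, Section 2.2). Refitting residuals is Tukey's (1977) twicing.
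- Multiresolution U-statistics appear in Robins, Li, Tchetgen Tchetgen, and van der Vaart (2008). Polynomial substitutes for an inverse Gram matrix appear in Kong and Valiant (2018); see Lu (2026) for a related high-dimensional problem.
- The decomposition in Lemma A.4 is of the kind used by Fefferman and Phong (1978).

The contribution is the pair of formulas (2) and (6), with upper and lower bounds that hold uniformly over all functionals.

## 3 CONVERGENCE RATES

### 3.1 PARTITIONS WITH MORE CELLS THAN OBSERVATIONS

The first theorem places no restriction on the number of cells.

**Theorem 1.** *There are $\kappa$ and $q$, depending only on $(d,s)$, for which the following holds under Assumption 1 with $b=\infty$. For all $n\ge1$, $J\ge0$, and $w\in L_2$, the estimator (3), computed from the Poissonized sample, satisfies*

$$\|\mathbb E\hat\mu_J-\mu\|_\infty\le C2^{-Js},\qquad \mathbb V\Big[\int w\hat\mu_J\Big]\le \frac{C\|w\|_2^2}{n}\exp\Big(\frac{C2^{Jd}}{n}\Big).$$

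Least squares within cells is usually analyzed under a condition that the number of cells be $o(n/\log n)$. Theorem 1 keeps the usual variance bound with a number of cells proportional to $n$. With a small multiple of $n\log n$ cells, the variance grows by only a small power of $n$.

### 3.2 DENSITIES BOUNDED BELOW

The main result shows that this trade-off between bias and variance yields the optimal rate for every functional.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $b=\infty$. Then for all $n\ge2$,*

$$c\,\Omega_n(\theta)\le\mathcal R_n(\theta)\le C\,\Omega_n(\theta),$$

*where $c$ and $C$ do not depend on $\theta$ or $n$. The upper bound is attained by an estimator that is linear in $(Y_1,\dots,Y_n)$.*

The form of $\Phi_n$ has a simple explanation. A perturbation of height $u$ can change sign between cells of volume $|u|^{d/s}$. When such cells are rarely occupied, the signs can be correlated with the local density so that the perturbation has a nonzero mean. That mean is then detectable only in cells containing about $1/(n|u|^{d/s})$ observations, and such cells are exponentially rare. The densities used in the proof are bounded by $C\log^2n$.

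The optimal estimator splits $\theta$ into a remainder and several integrals, and applies (3) to each integral at a different resolution. For computing rates, one integral often suffices. For any $w\in L_2$ and $\lambda>0$,

$$\Omega_n(\theta)\le\sup_{g\in\mathcal F}\Big|\theta(g)-\int wg\Big|+(n\lambda)^{-s/d}\|w\|_1+\frac{e^{\lambda/2}}{\sqrt n}\|w\|_2 .\tag{4}$$

This holds because $u^2\le e^{\lambda}\Phi_n(u)$ whenever $|u|>(n\lambda)^{-s/d}$.

### 3.3 DENSITIES BOUNDED ABOVE AND BELOW

A finite upper bound on $f$ limits the correlation just described, and the answer changes. For $Q\in\mathcal D_j$, let $Q^+$ be the intersection of $\mathcal X$ with the open cube concentric with $Q$ and three times as wide. Define

$$\Theta(Q)=\sup\{\theta(g):\ g\in\mathcal F,\ g=0\text{ outside }Q^+\},$$

$$\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad p_j=2+\frac{\log_+(2^{jd}/n)}{\log(1/\rho)},\tag{5}$$

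where $\log_+x=\max\{\log x,0\}$. The relevant modulus is

$$\Lambda_n(\theta)=\sup_{j\ge0}\ \max\Big\{\sum_{Q\in\mathcal D_j}z_Q\Theta(Q):\ 0\le z_Q\le1,\ \ n2^{-j(2s+d)}\sum_{Q\in\mathcal D_j}z_Q^{\,p_j}\le1\Big\}.\tag{6}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $b<\infty$. Then for all $n\ge2$,*

$$c\,\Lambda_n(\theta)\le\mathcal R_n(\theta)\le C(\log n)^{C}\Lambda_n(\theta),$$

*where $c$ and $C$ do not depend on $\theta$ or $n$. The upper bound is attained by an estimator that is linear in $(Y_1,\dots,Y_n)$.*

While the partition has at most $n$ cells, $p_j=2$ and the constraint in (6) is the usual quadratic one. Beyond that point the exponent grows with the level. The estimator for this theorem combines differences between population least squares fits on successive partitions, each estimated by a U-statistic whose order depends on $\Theta(Q)$. Whether the logarithmic gap can be closed is left open.

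## 4 ROOT-$n$ ESTIMATION, INFERENCE, AND EXAMPLES

The theorems show when the classical formula remains valid.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $b\le\infty$ and $n\ge2$.*

- *(a) If $s\ge d/2$, then $\mathcal R_n(\theta)\asymp\omega_n(\theta)$.*
- *(b) If $s<d/2$, then*

$$\mathcal R_n(\theta)\ge c\|\theta\|\times\begin{cases}(n\log n)^{-s/d}, & b=\infty,\\ n^{-s/d}\exp\big\{-\tfrac2d\sqrt{s(d-2s)\log(1/\rho)\log n}\big\}, & b<\infty.\end{cases}$$

They also determine the length of uniformly valid confidence intervals.

**Corollary 2.** *Let Assumption 2 hold, and consider intervals that cover $\theta(\mu)$ with probability at least $0.95$ under every distribution in Assumption 1. Their smallest worst-case expected length obeys the bounds on $\mathcal R_n(\theta)$ in Theorem 2 if $b=\infty$, and those in Theorem 3 if $b<\infty$.*

The first three examples are those of Cattaneo and Farrell (2011), with known weights. Constants may now also depend on the weights and on the separation constant below.

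**Example: Pointwise Inference.** For $\theta(\mu)=\partial^k\mu(x)$ with $|k|\le r$, and any $b$, $\mathcal R_n\asymp n^{-(s-|k|)/(2s+d)}$. This is the classical rate. ■

**Example: Partial and Full Means.** Let $\theta$ integrate $\mu$ over its first $\delta\in\{1,\dots,d\}$ coordinates, with the others held fixed (Newey 1994). Let the weight be bounded and bounded away from zero. If $\delta\le2s$, then $\mathcal R_n\asymp n^{-s/(2s+d-\delta)}$ for any $b$. If $\delta>2s$ and $b=\infty$, then $\mathcal R_n\asymp(n\log n)^{-s/d}$. If $\delta>2s$ and $b<\infty$, then up to a power of $\log n$, $\mathcal R_n$ equals

$$n^{-s/d}\exp\Big\{-\tfrac2d\sqrt{s(\delta-2s)\log(1/\rho)\log n}\Big\}.\tag{7}$$

Integrating out regressors improves the exponent only until $\delta$ reaches $2s$. ■

**Example: Weighted Average Derivative.** Let $s>1$, $b=\infty$, and $\theta_w(\mu)=\int w\,\partial\mu/\partial x_1$. Put $\epsilon_n=n^{-1/2}\vee(n\log n)^{-s/d}$. If $w\ne0$ is continuously differentiable and vanishes near the boundary, then $\mathcal R_n(\theta_w)\asymp\epsilon_n$. For weights that are only bounded, $\sup_{\|w\|_\infty\le1}\mathcal R_n(\theta_w)\asymp\epsilon_n^{1-1/s}$. ■

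**Example: Average over Target Units.** Let $s<d/2$, $b=\infty$, and $\theta(\mu)=M^{-1}\sum_{l=1}^M\mu(x_l)$, where $M\le n$ and the given points are at least $cM^{-1/d}$ apart. This is the counterfactual mean for $M$ treated units, estimated from $n$ controls. Then

$$\mathcal R_n(\theta)\asymp\begin{cases}(nM)^{-s/(2s+d)}, & M\le n^{2s/d},\\ \big(n\log(eM/n^{2s/d})\big)^{-s/d}, & M>n^{2s/d}.\end{cases}$$

Every order of effective sample size between $n$ and $n\log n$ therefore occurs. ■

## A PROOF OF THEOREMS

For a set $B$, $|B|$ is its volume. A polynomial in $x$ has degree at most $r$. The equivalence of norms on such polynomials, after rescaling a cube to unit size, is used freely. For each $j$, fix a smooth partition of unity $\{\chi_Q:Q\in\mathcal D_j\}$ on $\mathcal X$, with $\chi_Q$ supported in $Q^+$ and $|\partial^k\chi_Q|\le C2^{j|k|}$ for $|k|\le r+1$.

Let $\mathcal E_n(\theta)$ be the infimum of those $u$ for which some, possibly randomized, estimator satisfies $\mathbb P[|T-\theta(\mu)|>u]\le1/10$ throughout the model. Then $\mathcal E_n\le\sqrt{10}\,\mathcal R_n$. All lower bounds are proved for $\mathcal E_n$.

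Two reductions apply to Theorems 2 and 3. First, $\omega_n,\Omega_n,\Lambda_n,\mathcal E_n$, and $\mathcal R_n$ all lie between $c\|\theta\|/\sqrt n$ and $C\|\theta\|$. This follows from the definitions and Lemmas A.1(b) and A.7. It therefore suffices to treat $n$ larger than a constant.

Second, it suffices to construct estimators from the Poissonized sample. Setting the estimator to zero when $N>n$ adds at most $2L^2\|\theta\|^2/n$ to its mean-square error. Averaging over the auxiliary randomness then preserves linearity in the outcomes and does not increase the risk.

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.**

- *(a) Let $\ell\le1$, and let $E\subset\mathcal X$ be convex with diameter at most $C\ell$. Let $\chi$ be smooth and supported in $E$, with $|\partial^k\chi|\le C\ell^{-|k|}$ for $|k|\le r+1$. If $[h]_s\le A$ and $|\partial^kh|\le A\ell^{s-|k|}$ on $E$ for $|k|\le r$, then $\|h\chi\|_H\le CA$.*
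- *(b) If no point lies in the supports of more than $C$ of finitely many $g_i$, then $\|\sum_ig_i\|_H\le C\max_i\|g_i\|_H$.*
- *(c) If $Q\in\mathcal D_j$ and $g\in\mathcal F$ vanishes outside $Q^+$, then $|\partial^kg|\le C2^{-j(s-|k|)}$ for $|k|\le r$.*

*Proof.* For (a), put $\tau=(|x-y|/\ell)^{s-r}$. For $|k|\le r$, $\partial^k\chi$ changes by at most $C\ell^{-|k|}\tau$ between $x$ and $y$. If $x,y\in E$, then $\partial^kh$ changes by at most $CA\ell^{s-|k|}\tau$. The Leibniz rule gives the claim. For (b), only boundedly many summands contribute at any pair of points. Part (c) is trivial for $j\le2$. For $j\ge3$, $g$ vanishes near some point within distance $C2^{-j}$ of $Q$, and Taylor's formula at that point gives the bound. $\square$

For $A>0$, let $\Lambda_n(\theta;A)$ be (6) with $p_j$ replaced by $p_j(A)=2+\log_+(A2^{jd}/n)/\log(1/\rho)$. Write $Q\sim Q'$ if $Q^+$ meets $Q'^+$.

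**Lemma A.2.** *For $Q\in\mathcal D_j$ and $i\ge0$,*

$$\Theta(Q)\le C2^{is}\sum_{Q'\in\mathcal D_{j+i},\,Q'\sim Q}\Theta(Q').\tag{A.1}$$

*If $b<\infty$ and $A\ge A'>0$, then $\Lambda_n(\theta;A)\le C(A/A')^{s/d}\Lambda_n(\theta;A')$.*

*Proof.* If $g\in\mathcal F$ vanishes outside $Q^+$, then $g=\sum_{Q'\sim Q}g\chi_{Q'}$, and $\|g\chi_{Q'}\|_H\le C2^{is}$ by Lemma A.1. This gives (A.1).

Let $i\ge0$ be the smallest integer with $2^{id}\ge A/A'$, so that $p_{j+i}(A')\ge p_j(A)$. Given $z$ feasible for $(j,A)$, put $z'_{Q'}=\max_{Q\sim Q'}z_Q$. Each $Q$ is related to at most $C2^{id}$ cells $Q'$, and each $Q'$ to at most $C$ cells $Q$. Hence

$$n2^{-(j+i)(2s+d)}\sum_{Q'}(z'_{Q'})^{p_{j+i}(A')}\le C,\qquad \sum_Qz_Q\Theta(Q)\le C2^{is}\sum_{Q'}z'_{Q'}\Theta(Q').$$

All exponents are at least two, so $cz'$ is feasible for $(j+i,A')$. $\square$

**Lemma A.3.** *If $N'$ is Poisson with mean $t\ge t_j$, then*

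$$|\mathbb E\psi_j(N')-1|\le\kappa,\qquad \mathbb V[\psi_j(N')]+\mathbb E\frac{\psi_j(N')^2}{N'\vee1}\le\frac{C}{t_j}e^{C/t_j},$$

*where $C$ depends only on $\kappa$.*

*Proof.* If $t_j\ge\log(1/\kappa)$, the mean is $1-e^{-t}$. The two terms in the second bound are at most $e^{-t}\le1/t$ and $2\mathbb E[1/(N'+1)]\le2/t$.

Otherwise, use $\mathsf L_k(x)=\sum_i\binom ki(-x)^i/i!$ and $\mathbb E\binom{N'}i=t^i/i!$. These give $\mathbb E\mathsf L_{N'}(x)=\mathsf J_0(2\sqrt{xt})$, which proves the first bound. The second follows from $1<\log(1/\kappa)/t_j$ and the inequality $|\mathsf L_k(x)|\le e^{x/2}$ for $x\ge0$ (Szegő 1975, Eqn. (7.21.3)). $\square$

**Lemma A.4.** *Let $g\in\mathcal F$ and $\ell_0\in(0,1]$. There are finitely many sets $B_i\subset\mathcal X$, numbers $\ell_i\in[\ell_0,1]$, and functions $g_i$ supported in $B_i$, such that:*

- *(a) $g=\sum_ig_i$, $\|g_i\|_H\le C$, $\|g_i\|_\infty\le C\ell_i^s$, and $|B_i|\le C\ell_i^d$;*
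- *(b) the $B_i$ split into at most $C$ families of pairwise disjoint sets;*
- *(c) if $\ell_i>\ell_0$, then $|g|\ge c\ell_i^s$ on a subset of $B_i$ of volume at least $c|B_i|$.*

*Proof.* Define $\ell(x)=\ell_0\vee\max_{|k|\le r}|\partial^kg(x)|^{1/(s-|k|)}$. If $|y-x|\le c_1\ell(x)$ with $c_1\le1$, Taylor's formula gives

$$|\partial^kg(y)-\partial^kg(x)|\le Cc_1^{s-r}\ell(x)^{s-|k|}.$$

Fix $c_1$ small enough that this implies $\ell(x)/2\le\ell(y)\le2\ell(x)$.

Choose a maximal set of points $x_i\in\mathcal X$ whose balls of radii $c_1\ell_i/20$ are disjoint, where $\ell_i=\ell(x_i)$. This set is finite. By maximality and the comparison above, the concentric balls of radii $3c_1\ell_i/20$ cover $\mathcal X$. Let $B_i$ be the part in $\mathcal X$ of the closed concentric ball of radius $c_1\ell_i/4$. Intersecting $B_i$ have radii within a factor of two. By counting volumes, each meets at most $C$ others, which proves (b).

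Take rescaled smooth cutoffs that equal one on the covering balls and are supported in the $B_i$, and divide by their sum. This gives a partition of unity with $|\partial^k\chi_i|\le C\ell_i^{-|k|}$. Lemma A.1(a) proves (a) for $g_i=g\chi_i$.

For (c), $B_i$ contains a cube of side $\tau\ell_i$ with vertex $x_i$, for every small $\tau$. Rescaled to this cube, the Taylor polynomial of $g$ at $x_i$ has a coefficient of size at least $c\tau^r\ell_i^s$. Its absolute value is therefore at least $c\tau^r\ell_i^s$ on a fixed fraction of the cube. The remainder is at most $C\tau^s\ell_i^s$. Since $s>r$, a small fixed $\tau$ proves (c). $\square$

**Lemma A.5.** *Let $0<\alpha<1<\beta<\infty$ and let $m\ge1$ be an integer. There is a random pair $(U,\zeta)\in[\alpha,\beta]\times\{-1,1\}$ with $\mathbb EU=1$, $\mathbb E[\zeta U^k]=0$ for $k=1,\dots,m$, and*

$$\mathbb E\zeta=\gamma\,\frac{\beta-\alpha}{2\alpha\beta}\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^{m-1},\qquad\gamma=\min\{1-\alpha,\ \alpha(1-1/\beta)\}.$$

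*Proof.* By Chebyshev's formula, the factor multiplying $\gamma$ is the error of best uniform approximation of $1/u$ on $[\alpha,\beta]$ by polynomials of degree at most $m-1$ (Timan 1963, Section 2.11). By duality, it equals $\int u^{-1}d\nu$ for a signed measure $\nu$ of total variation one that annihilates those polynomials.

Put $d\tau=\gamma u^{-1}d\nu$, and let $\|\tau\|\le\gamma/\alpha<1$ be its total variation. Give $(U,\zeta)$ the mass $\tau_+$ on $\{\zeta=1\}$ and $\tau_-$ on $\{\zeta=-1\}$. Put the remaining mass, with a fair sign, at $U=(1-\gamma)/(1-\|\tau\|)$. This point lies in $[\alpha,\beta]$ by the choice of $\gamma$. The stated moments follow. $\square$

### A.2 UPPER BOUNDS

*Proof of Theorem 1.* For bounded measurable $g$, define

$$S_jg=\sum_{B\in\mathcal D_{j+q}}\mathbb E[\psi_j(N_B)]\,\mathbb E[g(X)\mid X\in B]\,\mathbb 1_B,\qquad A_j=\Pi_jS_j .$$

Then $\|A_jg\|_\infty\le C\|g\|_\infty$. If $g\in\mathcal V_j$, Lemma A.3 gives $|g-S_jg|\le(\kappa+C2^{-q})\sup_Q|g|$ on each $Q\in\mathcal D_j$. Also $g-A_jg=\Pi_j(g-S_jg)$. Hence $\kappa$ and $q$ can be fixed, depending only on $(d,s)$, so that

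$$\|g-A_jg\|_p\le2^{-s-1}\|g\|_p\qquad\text{for }g\in\mathcal V_j,\ p\in\{2,\infty\}.\tag{A.2}$$

Since $\psi_j(0)=0$, the conditional mean of $\hat\mu_j$ given the earlier subsamples is $\hat\mu_{j-1}+A_j(\mu-\hat\mu_{j-1})$. With $\bar\mu_j=\mathbb E\hat\mu_j$, it follows that

$$\mu-\bar\mu_j=(I-A_j)(\mu-\bar\mu_{j-1}).$$

By Taylor's formula, $\mu$ is within $C2^{-js}$ of an element of $\mathcal V_j$. Also $\bar\mu_{j-1}\in\mathcal V_j$. Thus (A.2) gives

$$\|\mu-\bar\mu_j\|_\infty\le2^{-s-1}\|\mu-\bar\mu_{j-1}\|_\infty+C2^{-js},$$

and the bias bound follows by induction.

For the variance, let $v_j=\sup_{\|w\|_2\le1}\mathbb V[\int w\hat\mu_j]$, with $v_{-1}=0$. Write

$$\hat\mu_j-\bar\mu_j=(I-A_j)(\hat\mu_{j-1}-\bar\mu_{j-1})+\Pi_j\sum_B\big(T_B-\mathbb E[T_B\mid\hat\mu_{j-1}]\big)\mathbb 1_B .$$

The two terms are uncorrelated. By (A.2), the first contributes at most $v_{j-1}/4$ to $v_j$. The $T_B$ are conditionally independent, so the second contributes at most $\max_B|B|\,\mathbb E\,\mathbb V[T_B\mid\hat\mu_{j-1}]$. Conditioning further on $N_B$ and applying Lemma A.3,

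$$\mathbb V[T_B\mid\hat\mu_{j-1}]\le\frac C{t_j}e^{C/t_j}\Big(\sigma^2+\sup_B|\mu-\hat\mu_{j-1}|^2\Big).$$

Expand $\hat\mu_{j-1}-\bar\mu_{j-1}$ in an orthonormal polynomial basis of the cell of $\mathcal D_j$ containing $B$. Each coefficient has variance at most $v_{j-1}$, so $\mathbb E\sup_B|\mu-\hat\mu_{j-1}|^2\le C(1+2^{jd}v_{j-1})$.

Now $|B|/t_j=1/(an_j)$ and $n_j=\sqrt2\,n_{j-1}$. Therefore $V_j=n_jv_j$, with $V_{-1}=0$, satisfies

$$V_j\le\tfrac12V_{j-1}+Ce^{C/t_j}(1+V_{j-1}/t_j)\le e^{3C/t_j}\big(\tfrac12V_{j-1}+C\big).$$

By induction, $V_J\le2C\exp(3C\sum_{j\le J}1/t_j)$. Finally, $t_{j-1}\ge\sqrt2\,t_j$, so $\sum_j1/t_j\le C2^{Jd}/n$, and $n_J\asymp n$. $\square$

*Proof of Theorem 2, upper bound.* Let $k_n\ge0$ be the smallest integer with $2^{k_n}\ge\log n$. For $0\le k\le k_n$, put

$$\epsilon_k=(n2^k)^{-s/d},\qquad u_k=(e^{2^k}/n)^{1/2}.$$

Apply Theorem 1 with the largest $J$ for which the exponent in its variance bound is at most $2^k$. This gives estimators $\hat\mu^{(k)}$ such that, for every $w\in L_2$,

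$$\Big(\mathbb E\Big|\int w(\hat\mu^{(k)}-\mu)\Big|^2\Big)^{1/2}\le C(\epsilon_k\|w\|_1+u_k\|w\|_2).\tag{A.3}$$

Let $\mathcal K_k=\{g\in L_2:\|(|g|-\epsilon_k)_+\|_2\le u_k\}$. This set is the sum of the $L_\infty$ ball of radius $\epsilon_k$ and the $L_2$ ball of radius $u_k$. It is therefore the unit ball of an equivalent norm $\|\cdot\|_{(k)}$ on $L_2$, with dual norm $\epsilon_k\|w\|_1+u_k\|w\|_2$.

Suppose $g\in\mathcal F$ lies in every $\mathcal K_k$, and define $c_0$ by $(2c_0)^{d/s}=1/4$. The contributions to $n\int\Phi_n(c_0g)$ are bounded as follows.

- The set $\{|g|>2\epsilon_0\}$ contributes at most $4nu_0^2=4e$.
- On $\{2\epsilon_k<|g|\le2\epsilon_{k-1}\}$, $\Phi_n(c_0g)\le4(|g|-\epsilon_k)^2e^{-2^{k+1}}$. This set contributes at most $4e^{-2^k}$.
- On $\{|g|\le2\epsilon_{k_n}\}$, $\Phi_n(c_0g)\le1/n$. This set contributes at most one.

The total is bounded, and $\Phi_n(\tau u)\le\tau^2\Phi_n(u)$ for $0\le\tau\le1$. Hence $|\theta(g)|\le C\Omega_n(\theta)$. By homogeneity, for all $g\in\mathcal H$,

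$$|\theta(g)|\le C\Omega_n(\theta)\max\{\|g\|_H,\|g\|_{(0)},\dots,\|g\|_{(k_n)}\}.$$

Embed $\mathcal H$ diagonally in the product of these normed spaces, with the maximum norm, and extend $\theta$ by the Hahn–Banach theorem. This yields $\theta(g)=\theta_0(g)+\sum_k\int w_kg$, where

$$\|\theta_0\|+\sum_k(\epsilon_k\|w_k\|_1+u_k\|w_k\|_2)\le C\Omega_n(\theta).$$

By (A.3) and Minkowski's inequality, $T=\sum_k\int w_k\hat\mu^{(k)}$ has the required risk. It is linear in the outcomes. $\square$

Now let $b<\infty$. For a dyadic cell $Q$, let $R_Q(x)\in\mathbb R^K$, $K=\binom{r+d}d$, be a polynomial basis that is orthonormal for the uniform distribution on $Q$. Put

$$\Gamma_Q=|Q|^{-1}\mathbb E[\mathbb 1_Q(X)R_Q(X)R_Q(X)^\top],\qquad\gamma_Q=|Q|^{-1}\mathbb E[\mathbb 1_Q(X)R_Q(X)Y].$$

The population least squares fit is $\pi_Q=R_Q^\top\Gamma_Q^{-1}\gamma_Q$. The eigenvalues of $\Gamma_Q$ lie in $[a,b]$. Consequently, for $Q\in\mathcal D_j$, the coefficients of $\pi_Q$ differ by $O(2^{-js})$ from those of the Taylor polynomial of $\mu$ at the center of $Q$.

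For $Q\in\mathcal D_j$ and $Q'\in\mathcal D_{j-1}$ with $Q\sim Q'$, write $\pi_Q-\pi_{Q'}=R_Q^\top\beta_{QQ'}$. Then

$$\beta_{QQ'}=\Gamma_Q^{-1}\gamma_Q-W\Gamma_{Q'}^{-1}\gamma_{Q'},\qquad|\beta_{QQ'}|\le C2^{-js},$$

where $W$ is a known, bounded change of basis. For $j=0$, use the single pair $Q'=Q=\mathcal X$ and set $W=0$. Let $D_n=\lceil\log n/\log(1/\rho)\rceil$.

**Lemma A.6.** *There is $A_n\ge1$ with $A_n\le C\log n$ for which the following holds. Put $\lambda=A_n2^{jd}/n$. For each such pair and each integer $1\le D\le D_n$, there is an estimator $\hat\beta$, linear in the outcomes and using only the Poissonized observations in $Q\cup Q'$, with*

$$|\mathbb E\hat\beta-\beta_{QQ'}|\le C2^{-js}D^{4K}\rho^D,\qquad\mathbb E|\hat\beta-\mathbb E\hat\beta|^2\le C\lambda(\lambda\vee1)^{D-1}.$$

*Proof.* For $D<2K$, take $\hat\beta=0$. Otherwise let $v=\mathbb EZ$ list the entries of $\Gamma_Q,\gamma_Q,\Gamma_{Q'},\gamma_{Q'}$, where $Z$ is the corresponding function of one observation. Then $|v|\le C$ and $\mathbb E|Z|_1^2\le C2^{jd}$.

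Let $\Gamma=\operatorname{diag}(\Gamma_Q,\Gamma_{Q'})$. By Cramer's rule, $\beta_{QQ'}=G(v)/\det\Gamma$, where $G$ is a polynomial of degree $2K$ with bounded coefficients. It is linear in $(\gamma_Q,\gamma_{Q'})$, and $|G(v)|\le C2^{-js}$.

Put $S=((a+b)I-2\Gamma)/(b-a)$ and $c_*=(\sqrt a+\sqrt b)^2/4$. Then $\Gamma=c_*(I-2\rho S+\rho^2I)$. Expand

$$1/\det(I-2\xi S+\xi^2I)=\sum_{k\ge0}F_k(S)\xi^k,$$

where $F_k$ has degree at most $k$ in the entries of $S$. The eigenvalues of $S$ lie in $[-1,1]$, so the left side is a product of $4K$ factors of the form $(1-e^{i\phi}\xi)^{-1}$. Hence $|F_k(S)|\le(k+1)^{4K}$. The polynomial

$$P_D(v)=c_*^{-2K}G(v)\sum_{k\le D-2K}F_k(S)\rho^k$$

has degree at most $D$ and is within $C2^{-js}D^{4K}\rho^D$ of $\beta_{QQ'}$.

Let $\rho_1=(1+\rho)/2$. For complex $|\xi|\le\rho_1$, the inverse of $I-2\xi S+\xi^2I$ has norm at most $(1-\rho_1)^{-2}$. It stays bounded when $v$ moves in a complex polydisc of small fixed radius. On that polydisc, Cauchy's inequality gives $|F_k|\le C\rho_1^{-k}$, so $|P_D|\le C$ uniformly in $D$. By Cauchy's inequality again, every partial derivative of $P_D$ of order $k\ge1$ at $v$ is at most $k!\,C^k$.

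Write each homogeneous part of $P_D$, of degree $l$, as $H_l(v,\dots,v)$ with $H_l$ symmetric and multilinear. Estimate it without bias by $(n/2)^{-l}\sum H_l(Z_{i_1},\dots,Z_{i_l})$, summing over ordered tuples of distinct observations. Let $\hat\beta$ be the sum of these estimators. The chaos expansion of Poisson U-statistics (Reitzner and Schulte 2013, Lemma 3.5) gives

$$\mathbb E|\hat\beta-\mathbb E\hat\beta|^2=\sum_{k=1}^D\frac{\mathbb E|\nabla^kP_D(v)[Z_1,\dots,Z_k]|^2}{k!\,(n/2)^k}\le\sum_{k=1}^D\Big(\frac{C_1k2^{jd}}n\Big)^k,$$

where $Z_1,\dots,Z_k$ are independent copies of $Z$ and $C_1\ge1$. Take $A_n=2C_1D_n$. $\square$

*Proof of Theorem 3, upper bound.* Let $J=\lceil(\log_2n)/(2s)\rceil$. Telescoping the functions $\sum_{Q\in\mathcal D_j}\chi_Q\pi_Q$ gives

$$\theta(\mu)=\sum_{j=0}^J\sum_{Q\in\mathcal D_j}\sum_{Q'}\theta(\chi_Q\chi_{Q'}R_Q^\top\beta_{QQ'})+\sum_{Q\in\mathcal D_J}\theta(\chi_Q(\mu-\pi_Q)),$$

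where $Q'$ runs over the partners of $Q$ defined above. By Lemma A.1(a), the last sum is at most $C\sum_{Q\in\mathcal D_J}\Theta(Q)$ in absolute value. This is at most $C\Lambda_n(\theta)$, because $z\equiv1$ is feasible at level $J$. The same lemma gives, for any vector $\beta$,

$$|\theta(\chi_Q\chi_{Q'}R_Q^\top\beta)|\le C2^{js}|\beta|\Theta(Q).\tag{A.4}$$

Fix $j\le J$ and discard the cells with $\Theta(Q)=0$. Put $p=p_j(A_n)$, $\tau=n2^{-j(2s+d)}$, $\lambda=A_n2^{jd}/n$, and $\Lambda=\Lambda_n(\theta;A_n)$. If at most $1/\tau$ cells remain, estimate level $j$ by zero, with error at most $C\Lambda$. Otherwise choose $t>0$ so that

$$z_Q=\min\{1,(t\Theta(Q))^{1/(p-1)}\}\qquad\text{satisfies}\qquad\tau\sum_Qz_Q^p=1 .$$

Then $1/(t\tau)\le\sum_Qz_Q\Theta(Q)\le\Lambda$. If $z_Q=1$, estimate $\beta_{QQ'}$ by zero. If $z_Q<1$, use Lemma A.6 with

$$D=D_n\wedge\lceil\log(1/z_Q)/\log(1/\rho)\rceil .$$

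This choice gives $\rho^D\le z_Q+n^{-1/2}$ and $(\lambda\vee1)^{D-1}\le z_Q^{2-p}$.

The constant vector $z\equiv n^{-1/2}$ is also feasible. So by (A.4), the bias at level $j$ is at most $CD_n^{4K}\Lambda$. Each estimator at this level is independent of all but $C$ of the others. The variance is therefore at most

$$C2^{2js}\lambda\sum_{z_Q<1}\Theta(Q)^2z_Q^{2-p}\le\frac{C2^{2js}\lambda}{t^2\tau}\le C2^{2js}\lambda\tau\Lambda^2=CA_n\Lambda^2 .$$

Sum the root mean-square errors over the $O(\log n)$ levels. Lemma A.2 gives $\Lambda\le CA_n^{s/d}\Lambda_n(\theta)$, which completes the proof. $\square$

### A.3 LOWER BOUNDS

Here the errors are $\mathcal N(0,\sigma^2)$ and independent of the regressors. Let $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and total variation distance is at most $H$.

**Lemma A.7.** *For all $n\ge1$ and $g\in\mathcal H$, $|\theta(g)|\le C\mathcal E_n(\theta)\max\{\|g\|_H,\sqrt n\|g\|_2\}$.*

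*Proof.* Normalize the maximum to one. Take $f\equiv1$ and $\mu=\pm c_0g$, with $c_0=L\wedge(\sigma/2)$. The two sample laws have $H^2\le nc_0^2\|g\|_2^2/\sigma^2\le1/4$. No test between them has both error probabilities at most $1/10$, so $c_0|\theta(g)|\le\mathcal E_n(\theta)$. $\square$

**Lemma A.8.** *Fix $C_0$ and put $\eta_n=1/\log n$. Let $B_i\subset\mathcal X$ be finitely many disjoint sets with $0<n|B_i|\le1$. Let $g_i$ vanish outside $B_i$, and suppose $\|\sum_ic_ig_i\|_H\le C_0$ whenever all $|c_i|\le1$. Let $(U_i,\zeta_i)$ be given by Lemma A.5, with parameters $m_i$,*

$$\alpha_i\ge a(1+\eta_n),\qquad\beta_i\le\min\{b(1-\eta_n),\,C_0\log^2n\}.$$

*Put $\xi_i=4en|B_i|\beta_i/m_i$. If every $\xi_i\le1/2$ and $\sum_in|B_i|\,\|g_i\|_\infty^2\,\xi_i^{m_i}\le C_0$, then for $n\ge n_0$,*

$$\sum_i\mathbb E[\zeta_i]\,|\theta(g_i)|\le C\mathcal E_n(\theta).$$

*Here $n_0$ and $C$ depend only on $C_0$ and the model constants.*

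*Proof.* Change signs so that $\theta(g_i)\ge0$. After multiplying all $g_i$ by a small constant, we may assume that $\|\sum_ic_ig_i\|_H\le L$ and that the sum in the hypothesis is at most $\sigma^2/32$.

Draw the pairs $(U_i,\zeta_i)$ independently. Let $\nu(x)$ equal $U_i$ on $B_i$ and one elsewhere. Under the two priors, indexed by $\pm$, put $\mu=\pm\sum_i\zeta_ig_i$. Observe a Poisson process of regressors with intensity $2n\nu$, together with their outcomes. Under either prior, the data in different $B_i$ are independent. The remaining data are independent of them and have the same law under both priors.

*Step 1: the mixtures are close.* Fix $i$, drop it from the notation, and put $t=2n|B|$. Let $P_\pm$ be the law of one observation with $X$ uniform on $B$ and regression function $\pm g$. Define

$$w_k=\mathbb E[e^{-tU}(tU)^k/k!],\qquad\Delta_k=\mathbb E[\zeta e^{-tU}(tU)^k/k!].$$

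On the event that $B$ contains $k$ observations, the two mixture measures are

$$\tfrac12w_k(P_+^k+P_-^k)\pm\tfrac12\Delta_k(P_+^k-P_-^k).$$

They coincide for $k=0$. We have $|\Delta_k|\le w_k$ and $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$. Thus the squared Hellinger distance for the data in $B$ is at most

$$2\sum_{k\ge1}|\Delta_k|H^2(P_+^k,P_-^k)\le\frac{2\|g\|_\infty^2}{\sigma^2}\sum_{k\ge1}k|\Delta_k|.$$

Expand the exponential in $\Delta_k$. The moments $\mathbb E[\zeta U^l]$ vanish for $1\le l\le m$, and are at most $\beta^{l-1}$ in absolute value for $l>m$. Hence

$$\sum_{k\ge1}k|\Delta_k|\le\sum_{l>m}t^l\beta^{l-1}\sum_{k=1}^l\frac k{k!(l-k)!}=t\sum_{l\ge m}\frac{(2t\beta)^l}{l!}\le2t\xi^m .$$

Summing over $i$ gives $H^2\le1/4$. The two mixtures are within $1/2$ in total variation.

*Step 2: the priors are nearly supported on the model.* The total mass $M=\int\nu$ has mean one and variance at most $\sum_i|B_i|^2\beta_i\le C_0(\log^2n)/n$. So $|M-1|\le\eta_n$ with probability $1-o(1)$. On that event $f=\nu/M$ takes values in $[a,b]$.

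Given the parameters and the number of points, the points in random order are i.i.d. with design density $f$. There are at least $n$ of them with probability $1-o(1)$. For any $u>\mathcal E_n(\theta)$, applying an estimator to the first $n$ points therefore gives $T$ with

$$\mathbb P_\pm[|T-\theta(\mu)|>u]\le1/10+o(1).$$

The $o(1)$ term depends only on $n$, $C_0$, and the model constants.

*Step 3: separation.* Put $\bar\theta=\sum_i\mathbb E[\zeta_i]\theta(g_i)$ and $S^2=\sum_i\theta(g_i)^2$. Under the two priors, $\theta(\mu)$ has mean $\pm\bar\theta$ and variance at most $S^2$. For large $n$, Chebyshev's inequality gives $\mathbb P_\pm[|T\mp\bar\theta|>u+5S]<1/4$. By Step 1, this forces $\bar\theta\le u+5S$.

If $S>0$, apply Lemma A.7 to $\sum_i\theta(g_i)g_i/S$. Since $n|B_i|\le1$, it gives $S\le C\mathcal E_n(\theta)$. Letting $u\downarrow\mathcal E_n(\theta)$ completes the proof. $\square$

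*Proof of Theorem 2, lower bound.* Let $g\in\mathcal F$ satisfy $n\int\Phi_n(g)\le1$. Apply Lemma A.4 to $c_2g$, with $\ell_0=n^{-1/(2s)}$ and a small constant $c_2\in(0,1]$. The constants in that lemma do not depend on $c_2$. It suffices to show that $\sum_i|\theta(g_i)|\le C\mathcal E_n(\theta)$ within each family of disjoint $B_i$.

Put $y_i=1/(16e^2n|B_i|)$. If $\ell_i>\ell_0$, then $|g|\ge c\ell_i^s/c_2$ on a fixed fraction of $B_i$. Since $|B_i|\le C\ell_i^d$, we can fix $c_2$ so that $\Phi_n(g)\ge\ell_i^{2s}e^{-y_i/2}$ there. If $\ell_i=\ell_0$, then $n\ell_i^{2s}=1$. Combining the two cases,

$$\sum_in|B_i|\,\ell_i^{2s}e^{-y_i/2}\le C.\tag{A.5}$$

By (A.5), any signed sum of the $g_i$ with $y_i<1$ has $L_2$ norm at most $C/\sqrt n$. Its Hölder norm is bounded, so Lemma A.7 handles these indexes.

For the remaining indexes, apply Lemma A.8 with

$$m_i=\lfloor y_i\rfloor\wedge\lceil\log n\rceil,\qquad\alpha_i=(1+a)/2,\qquad\beta_i=4m_i^2 .$$

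Here $n|B_i|\le1$ and $\xi_i=m_i/(ey_i)\le1/e$. Thus $\xi_i^{m_i}\le e^{-y_i/2}+1/n$, and (A.5) verifies the summability hypothesis. The ratio raised to the power $m_i-1$ in Lemma A.5 is at least $1-1/m_i$. Hence $\mathbb E\zeta_i\ge c$, and the claim follows. $\square$

*Proof of Theorem 3, lower bound.* Put $A_0=\rho^2/(8e3^db)$. By Lemma A.2, it suffices to show that $\Lambda_n(\theta;A_0)\le C\mathcal E_n(\theta)$.

Fix $j$ and a feasible $z$, and write $p=p_j(A_0)$ and $\lambda=A_02^{jd}/n$. Split $\mathcal D_j$ into $3^d$ families with disjoint $Q^+$, and work within one family. Choose $g_Q\in\mathcal F$ vanishing outside $Q^+$ with $\theta(g_Q)\ge\Theta(Q)/2$. By Lemma A.1, $\|g_Q\|_\infty\le C2^{-js}$, and combinations of the $g_Q$ with coefficients in $[-1,1]$ have bounded Hölder norm.

If $\lambda\le1$, then $p=2$ and $n\|\sum_Qz_Qg_Q\|_2^2\le C$. Lemma A.7 gives the bound.

Suppose $\lambda>1$. Cells with $z_Q<n^{-1/2}$ contribute at most $C\|\theta\|/\sqrt n\le C\mathcal E_n(\theta)$. For the others, apply Lemma A.8 to the sets $Q^+$ with

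$$\alpha=a(1+\eta_n),\qquad\beta=b(1-\eta_n),\qquad m_Q=1+\lfloor\log(1/z_Q)/\log(1/\rho)\rfloor .$$

The choice of $A_0$ gives $n|Q^+|\le1$ and $\xi_Q\le\rho^2/(2\lambda)$. Therefore $\xi_Q^{m_Q}\le z_Q^p$, and feasibility of $z$ verifies the summability hypothesis. Since $m_Q\le C\log n$, Lemma A.5 gives

$$\mathbb E\zeta_Q\ge c(\rho-C\eta_n)^{m_Q-1}\ge c\rho^{m_Q-1}\ge cz_Q .$$

Hence $\sum_Qz_Q\Theta(Q)\le C\mathcal E_n(\theta)$. $\square$

### A.4 COROLLARIES AND EXAMPLES

One calculation is used twice. For $2s<\delta\le d$, the quantity

$$\sup_{j\ge0}2^{-js}\min\big\{1,(n2^{-j(2s+d-\delta)})^{-1/p_j}\big\}\tag{A.6}$$

is of the order (7). Levels with $2^{jd}<n$ contribute at most $n^{-\delta/(2d)}$, which is of smaller order. For the other levels, put $y=p_j\log(1/\rho)$. The logarithm of the term in (A.6) is

$$-\frac sd\log n-\frac{sy}d-\frac{(\delta-2s)\log(1/\rho)\log n}{dy}+O(1).$$

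The values of $y$ form a grid of fixed spacing, and maximizing over it gives (7).

*Proof of Corollary 1.* If $s\ge d/2$, then $u^2\le e\Phi_n(u)+1/n$ for all $u$, so $\Omega_n\le C\omega_n$. The risk is nondecreasing in $b$. Theorem 2 and Lemma A.7 now give (a).

For (b) with $b=\infty$, $(n\log n)^{-s/d}g$ is feasible in (2) for every $g\in\mathcal F$. For $b<\infty$, (A.1) with $Q=\mathcal X$ gives $\sum_{Q\in\mathcal D_j}\Theta(Q)\ge c2^{-js}\|\theta\|$. Take $z$ constant in (6), and use (A.6) with $\delta=d$. $\square$

*Proof of Corollary 2.* The upper bounds follow from Chebyshev's inequality. Suppose a valid interval has expected length at most $u$ throughout the model. By Markov's inequality, its midpoint is within $10u$ of $\theta(\mu)$ with probability at least $0.9$. Hence $\mathcal E_n(\theta)\le10u$. $\square$

*Verification of the examples.* For upper bounds, use (4). Replace each evaluation of $g$, or of a derivative, by an integral against the polynomial kernel that reproduces it on polynomials over a cube of side $\ell$ in $\mathcal X$. For lower bounds, use smooth bumps of width $\ell$ and height $c\ell^s$ in (2). When these bumps are also feasible in (1), the rate holds for every $b$, by Lemma A.7 and monotonicity in $b$.

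For a derivative at a point, the right side of (4) with $\lambda=1$ is at most $C\ell^{-|k|}(\ell^s+n^{-s/d}+(n\ell^d)^{-1/2})$. Take $\ell=n^{-1/(2s+d)}$.

For partial means, smooth only in the $d-\delta$ fixed coordinates. The bound is

$$C\big(\ell^s+(n\lambda)^{-s/d}+e^{\lambda/2}(n\ell^{d-\delta})^{-1/2}\big).$$

If $\delta\le2s$, take $\lambda=1$ and $\ell=n^{-1/(2s+d-\delta)}$. Otherwise take $\lambda$ to be a small multiple of $\log n$, and $\ell=(n\log n)^{-1/d}$. In both cases a bump in the fixed coordinates gives a matching lower bound.

For partial means with $b<\infty$, at most $C2^{j\delta}$ cells have $\Theta(Q)>0$, and each has $\Theta(Q)\le C2^{-j(s+\delta)}$. At least $2^{j\delta}$ cells have $\Theta(Q)\ge c2^{-j(s+\delta)}$. By Hölder's inequality, $\Lambda_n(\theta)$ is of the order (A.6).

For the average derivative, (4) shows that every $g$ feasible in (2) has $\|g\|_1\le C\epsilon_n$. Also, $\epsilon_ng$ is feasible for every $g\in\mathcal F$. Integration by parts then gives the result for smooth weights. For bounded weights, polynomial approximation on cells of side about $\ell=\epsilon_n^{1/s}$ gives

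$$\|\partial g/\partial x_1\|_1\le C(\ell^{s-1}+\|g\|_1/\ell)\le C\epsilon_n^{1-1/s}.$$

The function $c\epsilon_n\sin(x_1/\ell)$ attains this order, with $w$ equal to the sign of its derivative.

For $M$ target units and $\ell\le CM^{-1/d}$, the bound (4) is

$$C\big(\ell^s+(n\lambda)^{-s/d}+e^{\lambda/2}(nM\ell^d)^{-1/2}\big).$$

A sum of bumps at the target points is feasible if $nM\ell^{2s+d}e^{-1/(n\ell^d)}\le1$. For $M\le n^{2s/d}$, take $\lambda=1$ and $\ell=(nM)^{-1/(2s+d)}$. Otherwise put $y=\log(eM/n^{2s/d})$, and take $\lambda=y/2$ and $\ell=(ny)^{-1/d}$. In each case both bounds are of order $\ell^s$. $\square$
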